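\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\HH{\mathcal H}
\def\eps{\varepsilon}
\def\Om{\Omega}
\def\id{\mathrm{id}}
\DeclareMathOperator*{\supess}{ess\,sup}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pull}{pull}
\DeclareMathOperator{\supp}{supp}

\title[Intrinsic distances and a measurable Nash--Gromov theorem]{Intrinsic distances and a Nash--Gromov theorem for measurable metrics in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

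\begin{abstract}
Let $g$ be a measurable, bounded and uniformly elliptic Riemannian metric on a bounded Lipschitz domain $\Om\subset\R^N$, and let $d_g$ be the intrinsic distance of the associated scalar supremal functional. For $N=2$ and $m\ge2$ we prove that the system
$$Du^TDu=g\quad\text{a.e. in }\Om$$
has a Lipschitz solution $u:\Om\to\R^m$ if and only if the norm of $g$ is almost everywhere the metric derivative of $d_g$. In that case a generic $1$-Lipschitz map of $(\overline\Om,d_g)$ into $\R^m$ is a solution, preserves the length of every curve, and is an embedding if $m\ge5$. For such metrics we deduce a difference quotient formula for the relaxation of a class of vectorial supremal functionals which need not be level convex. For every $N\ge3$ the criterion fails: the sharp threshold for the stretching that it guarantees outside a set of small measure is the reciprocal of the projection constant of $\ell_2^{N-1}$.
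\end{abstract}

\maketitle

\noindent{\it Mathematics Subject Classification (2020)}: 49J45, 53C23, 58B20, 30L05.

\medskip
\noindent{\it Keywords:} supremal functionals, intrinsic distances, relaxation, measurable Riemannian metrics, isometric maps, projection constants.

{\small\tableofcontents}

\section{Introduction}

This paper is concerned with supremal functionals
\begin{equation}\label{F}
F(u)=\supess_{x\in\Om}f(x,Du(x)),\qquad u\in W^{1,\infty}(\Om;\R^m),
\end{equation}
whose supremand is only measurable in $x\in\Om\subset\R^N$. When $m=1$ one attaches to $F$ the intrinsic distances $\sup\{u(x)-u(y):F(u)\le\lambda\}$. If these are equivalent to the Euclidean distance, their difference quotients determine the lower semicontinuous envelope of $F$. This was proved by Garroni, Ponsiglione and Prinari \cite{GPP} for a class of $1$-homogeneous supremands, and by Gelli and Prinari \cite{GP} in general. Their recovery sequences are made of maxima and minima of competitors, a device which is unavailable for $m\ge2$. The vectorial relaxation theorem of \cite{PZ} concerns level convex supremands independent of $x$. We ask whether intrinsic distances, which are defined through scalar functions, can still govern a vectorial problem.

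We study this question in the Riemannian setting in which these distances originated \cite{DCP1,DCP2,No}. Let $g$ be a measurable, bounded and uniformly elliptic metric on a bounded Lipschitz domain $\Om$, and set
\begin{equation}\label{dg}
d_g(x,y):=\sup\big\{v(x)-v(y):\ v\in W^{1,\infty}(\Om),\ g^{-1}Dv\cdot Dv\le1\text{ a.e.}\big\}.
\end{equation}
Our model is the maximal strain of a body with reference metric $g$,
\begin{equation}\label{Fg}
F_g(u):=\supess_{x\in\Om}\ \max_{1\le i\le N}\big|\sigma_i\big(Du(x)g(x)^{-1/2}\big)-1\big|,
\end{equation}
where $\sigma_1\ge\dots\ge\sigma_N$ denote singular values. It vanishes exactly on the solutions of
\begin{equation}\label{iso}
Du^TDu=g\quad\text{a.e. in }\Om.
\end{equation}

For continuous $g$, solutions of \eqref{iso} are provided by the theorems of Nash and Kuiper \cite{Na,Ku} when $m>N$, and by that of Gromov \cite[2.4.11]{Gr} when $m=N$; see also \cite{DM,KSS}. For measurable $g$ there is an obstruction. A solution can exist only if
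\begin{equation}\label{cons}
\lim_{t\to0}\frac{d_g(x,x+tz)}{|t|}=\sqrt{g(x)z\cdot z}\qquad\text{for a.e. }x\in\Om\text{ and all }z\in\R^N.
\end{equation}
We call $g$ \emph{consistent} when \eqref{cons} holds. This is the coincidence of the distance structure with the differential structure studied by Koskela, Shanmugalingam and Zhou \cite{KSZ}, and it is known that it can fail \cite{DCP2,St}.

Our main result is that \emph{in the plane consistency is the only obstruction}, already for $m=2$ (Theorem \ref{main}). The solutions that we find preserve the length of every curve, including the curves which lie in a null set. It follows that, for $N=2$ and $m\ge2$, the relaxation of \eqref{Fg} is
$$\big(R_{d_g}(u)-1\big)^+,\qquad R_{d_g}(u):=\sup_{x\ne y}\frac{|u(x)-u(y)|}{d_g(x,y)},$$
if and only if $g$ is consistent (Theorem \ref{relax}). In every dimension $N\ge3$ there is a second obstruction, which the metric derivative does not detect. Theorem \ref{high} determines how much stretching it can prevent outside a set of small measure.

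The planar theorem comes from a result on length spaces (Theorem \ref{metric}). Petrunin \cite{Pe} proved that a compact metric space has an intrinsic isometry into $\R^N$ exactly when it is an inverse limit of Euclidean $N$-polyhedra. He and Le Donne \cite{LD} also observed that a non-Euclidean norm rules out length-preserving maps into Euclidean spaces. We show that on a compact Lipschitz surface nothing else does: it suffices that almost every tangent norm be Euclidean (Corollary \ref{surf}). For recent work on infinitesimally Euclidean surfaces see \cite{LS}.

The closest earlier result known to us is \cite[Theorem 1.4]{BT}, by Bate and Tak\'a\v c. It states that on a rectifiable space with Euclidean tangent norms a generic $1$-Lipschitz map has isometric differential almost everywhere, once a set of small measure has been deleted from the domain. They identify the lack of a suitable extension theorem as the difficulty in treating the whole space. In a supremal problem no set of positive measure can be deleted, and our key step is an extension theorem of this kind (Proposition \ref{chart}).

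The idea is as follows. Extending a chart with values in $\R^N$ costs the projection constant of $\ell_2^N$. We first compose the chart with a contraction which is close to the identity and has rank at most $N-1$ near the deleted set. The cost then drops to the projection constant of $\ell_2^{N-1}$, which equals $1$ only for $N=2$. Contractions which collapse small sets come from the work on Laczkovich's problem \cite{Ma,ACP}, recently solved by G\'asp\'ar \cite{Ga}. We claim no novelty for Lemmas \ref{MA} and \ref{planes}, which belong to that subject, and we prove them in the form that we need.

Section \ref{prel} fixes the notation and lists the results that we quote. The theorems are stated in Section \ref{mainres}. Section \ref{tools} develops the two tools of the proof, and Section \ref{proofs} proves the planar results. The positive statement in higher dimension is proved in Section \ref{further}, and the counterexamples are in Section \ref{examples}.

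\section{Notations and preliminary results}\label{prel}

Throughout, $N\ge2$ and $\Om\subset\R^N$ is a bounded connected open set with Lipschitz boundary. We write $|E|$ for Lebesgue measure, $\avg$ for mean values, $B_s(y)$ for Euclidean balls and $B(x,s)$ for open balls in a metric space. Matrices carry the operator norm.

A map is \emph{short} if it is $1$-Lipschitz. The short maps from a compact space into $\R^m$ form a complete metric space for the uniform distance. A property is \emph{generic} if it holds on a residual, hence dense, subset of this space. A map is \emph{PL} if it is affine on each simplex of a locally finite triangulation.

\subsection{Measurable metrics}
A \emph{measurable metric} on $\Om$ is a Borel field $g$ of symmetric matrices with $\alpha^2I\le g\le\beta^2I$ for some $0<\alpha\le\beta$. We set $|z|_{g(x)}=\sqrt{g(x)z\cdot z}$. Formula \eqref{dg} defines $d_g$ on $\overline\Om$.

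Let $d$ be a distance on an open subset of $\R^N$ which is bi-Lipschitz equivalent to the Euclidean one. By Kirchheim's theorem \cite{Ki}, for a.e.\ $x$ there is a norm $\varphi_d(x,\cdot)$, the \emph{metric derivative}, such that
\begin{equation}\label{md}
d(x,y)=\varphi_d(x,y-x)+o(|y-x|)\quad\text{as }y\to x.
\end{equation}
The next two lemmas are well known; compare \cite{DCP2,GPP,Ki,Pe}.

\begin{lemma}\label{basic}
Let $g$ be a measurable metric. Then $d_g$ is a length distance on $\overline\Om$, bi-Lipschitz equivalent to the Euclidean one, and $\varphi_{d_g}(x,\cdot)\le|\cdot|_{g(x)}$ for a.e.\ $x$. A Lipschitz map $u:\overline\Om\to\R^m$ is short for $d_g$ if and only if $Du^TDu\le g$ a.e.
\end{lemma}

\begin{proof}
The bounds on $g$ give $\alpha|x-y|\le d_g(x,y)\le C_\Om\beta|x-y|$. The class $S$ of competitors in \eqref{dg} is stable under $v\mapsto\pm v+c$, maxima, minima and uniform limits. Hence it contains the functions $d_g(p,\cdot)$, and then every short function $v=\inf_p(v(p)+d_g(p,\cdot))$. So $S$ is the class of short functions. Applying this to $e\cdot u$, $|e|=1$, proves the last assertion.

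Membership in $S$ is a local condition, and short functions extend from subsets. Thus locally short functions are short. Apply this to the infimum of $\sum d_g(x_{i-1},x_i)$ over chains from $p$ to $y$ with steps at most $\delta$, as a function of $y$: it must equal $d_g(p,y)$. So approximate midpoints exist, and $d_g$ is a length distance.

Finally fix $z$. Using a countable dense subset of $S$, we get $d_g(x,x+tz)\le\int_0^t|z|_{g(x+sz)}\,ds$ for the segments in $\Om$ lying on almost every line parallel to $z$. Differentiation gives the bound on $\varphi_{d_g}$.
\end{proof}

A \emph{$\theta$-chart} of a metric space $(X,d)$ is a compact set $G\subset X$ together with a map $\pi:G\to\R^N$ such that
$$(1-\theta)d(x,y)\le|\pi(x)-\pi(y)|\le d(x,y)\qquad\forall x,y\in G.$$
We always extend $\pi$, componentwise, to a $\sqrt N$-Lipschitz map on $X$.

\begin{lemma}\label{deriv}
Let $d$ be as in \eqref{md}.
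\begin{itemize}
\item[(1)] If a Lipschitz map $u$ into $\R^m$ preserves the $d$-length of curves, then $|Du(x)z|=\varphi_d(x,z)$ for a.e.\ $x$ and all $z$.
\item[(2)] Suppose that $\varphi_d(x,\cdot)=|\cdot|_{g(x)}$ a.e., and let $\theta\in(0,1)$. Then almost all of the domain is covered by countably many $\theta$-charts $(G,\pi)$ such that $\pi|_G$ is given by a matrix $A$ with $A^TA\ge(1-\theta)^2g$ on $G$.
\end{itemize}
\end{lemma}

\begin{proof}
For (1), differentiate the equality of lengths along almost every line parallel to $z$. For (2), by the theorems of Egorov and Lusin, almost all of the domain is covered by countably many compact sets on which $g$ is continuous and \eqref{md} is uniform. Cut them into small compact pieces $G$, and take $A=(1-\theta/2)g(x_0)^{1/2}$ with $x_0\in G$.
\end{proof}

We shall glue maps by means of a logarithmic cut-off.

\begin{lemma}\label{glue}
Let $a,b$ be $L$-Lipschitz maps from a metric space into a normed space, with $\|a-b\|\le\eta$ on a set $K$, and let $0<\eta<s$. There is a map $c$, equal to $a$ where $\dist(\cdot,K)\le\eta$ and to $b$ where $\dist(\cdot,K)\ge s$, such that
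$$\|c-b\|\le(1+2L)s,\qquad \Lip c\le L+\frac{1+2L}{\log(s/\eta)}.$$
\end{lemma}

\begin{proof}
Set $t=\max\{\eta,\dist(\cdot,K)\}$, $\chi=\log^+(s/t)/\log(s/\eta)$ and $c=\chi a+(1-\chi)b$. Then $\|a-b\|\le(1+2L)t$. If $t(x)\le t(y)$, we have
$$\|c(x)-c(y)\|\le Ld(x,y)+|\chi(x)-\chi(y)|\,\|a(x)-b(x)\|$$
and $|\chi(x)-\chi(y)|\le d(x,y)/(t(x)\log(s/\eta))$.
\end{proof}

\subsection{Intrinsic isometries}\label{pullsec}
Let $X$ be a compact length space and let $u:X\to\R^m$ be short. Following \cite{Pe}, set
$$\pull_u(p,q):=\lim_{\delta\to0}\ \inf\Big\{\sum_{i=1}^n|u(x_i)-u(x_{i-1})|:\ x_0=p,\ x_n=q,\ d(x_{i-1},x_i)\le\delta\Big\}.$$
This is a pseudo-distance with $\pull_u\le d$. The map $u$ is an \emph{intrinsic isometry} if $\pull_u=d$; it then preserves the length of every continuous curve. For fixed $p,q$, the function $u\mapsto\pull_u(p,q)$ is lower semicontinuous for uniform convergence \cite[Proposition 2.2]{Pe}.

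A \emph{Euclidean polyhedron} is a length space glued from finitely many flat simplices. The first part of the next theorem is due to Krat and Akopyan, after Zalgaller; see \cite[Theorem 1.3]{Pe} and \cite[Theorem 2.6]{Mi}. The second part is \cite[Lemma 3.2]{Mi}.

\begin{thm}\label{KA}
Let $P$ be a Euclidean polyhedron of dimension at most $2$. If $m\ge2$, every short map $P\to\R^m$ is a uniform limit of intrinsic isometries. If $m\ge5$, it is also a uniform limit of injective short maps.
\end{thm}

\subsection{Projection constants}\label{projsec}
For $k\ge1$ set
$$\lambda_k:=k\avg_{e\in S^{k-1}}|e_1|=\frac{k\,\Gamma(k/2)}{\sqrt\pi\,\Gamma((k+1)/2)}.$$
Thus $\lambda_1=1$, $\lambda_2=4/\pi$, and $\lambda_k>1$ for $k\ge2$. By the results of Gr\"unbaum and Rutovitz \cite{Gru,Ru}, $\lambda_k$ is the absolute projection constant of $\ell_2^k$. In particular, for every $\lambda<\lambda_k$ there is a finite-dimensional normed space which contains $\ell_2^k$ isometrically and has no linear projection onto it of norm at most $\lambda$.

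\section{Main results}\label{mainres}

\begin{thm}\label{main}
Let $N=2$, $m\ge2$, and let $g$ be a measurable metric on $\Om$. The following facts are equivalent:
\begin{itemize}
\item[(i)] $g$ is consistent, that is, \eqref{cons} holds;
\item[(ii)] there exists $u\in W^{1,\infty}(\Om;\R^m)$ with $Du^TDu=g$ a.e.;
\item[(iii)] a generic short map $u:(\overline\Om,d_g)\to\R^m$ satisfies $Du^TDu=g$ a.e.\ and preserves the length of every curve.
\end{itemize}
If they hold and $m\ge5$, a generic short map is also a topological embedding.
\end{thm}

Let $\Gamma_\tau(F)$ denote the lower semicontinuous envelope of $F$ on $W^{1,\infty}(\Om;\R^m)$. As in \cite{GP}, $\tau$ is the uniform, the weak$^*$ or the sequential weak$^*$ topology.

\begin{thm}\label{relax}
Let $N=2$, $m\ge2$, and let $g$ be a measurable metric on $\Om$. Let $\omega:[0,\infty)\to\R$ be continuous, with $\omega(t)\to+\infty$ as $t\to\infty$. Let $F$ be given by \eqref{F}, where $f$ is a Borel function such that
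$$f(x,\xi)\ge\omega\big(|\xi g(x)^{-1/2}|\big),\quad\text{with equality if $\xi^T\xi$ is a multiple of $g(x)$.}$$
If $g$ is consistent, then for each of the three topologies
\begin{equation}\label{formula}
\Gamma_\tau(F)(u)=\min\{\omega(t):\ t\ge R_{d_g}(u)\}\qquad\forall u\in W^{1,\infty}(\Om;\R^m).
\end{equation}
For the functional \eqref{Fg}, the identity $\Gamma_\tau(F_g)=(R_{d_g}-1)^+$ holds if and only if $g$ is consistent.
\end{thm}

Both results follow from a theorem on metric spaces $(X,d)$ with the following properties.
\begin{itemize}
\item[(H1)] $X$ is a compact length space, $\HH^N(X)<\infty$, and there is $c>0$ such that $\HH^N(B(x,s))\ge cs^N$ for all $x\in X$ and $s\in(0,1]$.
\item[(H2)] For every $\theta\in(0,1)$, countably many $\theta$-charts cover $\HH^N$-almost all of $X$.
\end{itemize}

\begin{thm}\label{metric}
Let $X$ satisfy {\rm(H1)} and {\rm(H2)} with $N=2$. For every $m\ge2$, a generic short map $X\to\R^m$ is an intrinsic isometry. For $m\ge5$ it is also injective.
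\end{thm}

\begin{cor}\label{surf}
Let $X$ be a compact length space which is locally bi-Lipschitz homeomorphic to open subsets of a closed half-plane. The following facts are equivalent:
\begin{itemize}
\item[(i)] in local coordinates, the metric derivative is a.e.\ an inner product norm;
\item[(ii)] $X$ has a length-preserving map into some Euclidean space;
\item[(iii)] $X$ has a length-preserving map into $\R^2$ and a length-preserving embedding into $\R^5$.
\end{itemize}
\end{cor}

In higher dimension the situation is different.

\begin{thm}\label{high}
Let $N\ge3$.
\begin{itemize}
\item[(1)] Let $g$ be a consistent measurable metric on $\Om$, $0<\sigma<1/\lambda_{N-1}$ and $\eps>0$. There is $u\in W^{1,\infty}(\Om;\R^N)$ such that $Du^TDu\le g$ a.e., and $Du^TDu\ge\sigma^2g$ outside a set of measure less than $\eps$.
\item[(2)] Let $\sigma>1/\lambda_{N-1}$. There are a consistent measurable metric $g$ on $\Om=(0,1)^N$ and a set $E\subset\Om$ of positive measure with the following property. For every $m$ and every $u\in W^{1,\infty}(\Om;\R^m)$ with $Du^TDu\le g$ a.e., the inequality $Du^TDu\ge\sigma^2g$ fails a.e.\ in $E$.
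\end{itemize}
\end{thm}

\begin{rem}
Take $\sigma<1$ in (2). Then \eqref{iso} has no solution in any codimension, and $\inf F_g\ge(1-\sigma)/(1+\sigma)>0$. Moreover, by Lemma \ref{deriv}, $(\overline\Om,d_g)$ satisfies (H1) and (H2) but has no length-preserving map into a Euclidean space. So none of the four planar results extends to $N\ge3$. We do not characterize the solvability of \eqref{iso} for $N\ge3$, and we do not know whether the embedding dimension $5$ can be lowered for surfaces.
\end{rem}

\section{Short charts and collapsible sets}\label{tools}

\subsection{Extension of charts}
We start with the contraction that lowers the rank. The lemma is a form of the positive answer to Laczkovich's problem, for which see \cite{Ga}.

\begin{lemma}\label{MA}
Let $O\subset\R^N$ be open, with $|O|<\infty$. There is a short map $w:\R^N\to\R^N$, which is the gradient of a convex function, such that
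$$|w(y)-y|\le C_N|O|^{1/N}\quad\forall y\in\R^N,\qquad \det Dw=0\quad\text{a.e. in }O.$$
\end{lemma}

\begin{proof}
Assume $O\neq\emptyset$ and write $B_n=B_n(0)$. Let $(K_n)$ be an exhaustion of $O$ by compact sets, and let $0\le\chi_n\in C_c^\infty(O)$ satisfy $\chi_n\ge n$ on $K_n$. Consider the problem
$$\det D^2\phi=\chi_n(y+D\phi)+\frac{|O|}{|B_{2n}|}\quad\text{in }B_{2n},\qquad\phi=0\quad\text{on }\partial B_{2n}.$$
By \cite[Theorem 7.1]{CNS}, a Dirichlet problem for $\det D^2\phi=H(y,D\phi)$ on a ball, with $H$ smooth and positive, has a convex solution, smooth up to the boundary, as soon as it has a smooth convex subsolution with the same boundary values. Here $H$ is bounded, so a large multiple of $|y|^2-4n^2$ is a subsolution.

By convexity, the map $\Theta(y)=y+D\phi(y)$ satisfies $|\Theta(y)-\Theta(y')|\ge|y-y'|$ and $\det D^2\phi\le\det D\Theta$. Therefore
$$|D\phi(B_{2n})|\le\int_{B_{2n}}\det D^2\phi\le\int_{\Theta^{-1}(O)}\det D\Theta+|O|\le2|O|.$$
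Let $h=-\min\phi$. The set $D\phi(B_{2n})$ contains the ball of radius $h/4n$ about the origin, and $|D\phi|\le h/n$ on $\overline B_n$. Hence $|D\phi|\le a:=C_N|O|^{1/N}$ on $\overline B_n$.

For $x\in B_{n-a}$, Brouwer's theorem applied to $y\mapsto x-D\phi(y)$ on $\overline{B_a(x)}$ shows that $w_n(x):=\Theta^{-1}(x)$ is defined, and $|w_n(x)-x|\le a$. The map $w_n$ is short. Its differential $(I+D^2\phi)^{-1}\circ w_n$ is symmetric and positive, and has determinant at most $1/n$ on $K_n\cap B_{n-a}$. A subsequence of $(w_n)$ converges locally uniformly. By the weak continuity of the determinant, the limit has the required properties.
\end{proof}

The next proposition is the heart of the paper.

\begin{prop}\label{chart}
Let $X$ satisfy {\rm(H1)}, let $G\subset X$ be compact, and let $\pi:X\to\R^N$ be $\sqrt N$-Lipschitz and short on $G$. Let $\eps>0$, and let $x_0\in G$ satisfy
\begin{equation}\label{dens}
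\HH^N(B(x_0,s)\setminus G)=o(s^N)\quad\text{as }s\to0.
\end{equation}
Then $\dist(\cdot,G)=o(s)$ on $B(x_0,2s)$, and for small $s$ there are maps $u_s:B(x_0,s)\to\R^N$ such that
\begin{equation}\label{us}
\Lip u_s\le\lambda_{N-1}+\eps,\qquad\sup|u_s-\pi|=o(s).
\end{equation}
Moreover, $u_s=w_s\circ\pi$ outside $\pi^{-1}(O_s)$, where $w_s:\R^N\to\R^N$ is short and
\begin{equation}\label{ws}
|O_s|=o(s^N),\qquad\int_{B_s(\pi(x_0))}|Dw_s-I|\,dy=o(s^N).
\end{equation}
\end{prop}

\begin{proof}
Fix $\theta\in(0,1/N)$. Write $\rho=\dist(\cdot,G)$, $X_s=B(x_0,2s)$ and $\lambda=\lambda_{N-1}$. Constants $C$ depend only on $N$.

\smallskip\noindent{\bf Step 1.} \emph{The exceptional set.}
For $x\in X_s$ the ball $B(x,\rho(x))$ lies in $B(x_0,4s)\setminus G$. So $\rho=o(s)$ on $X_s$, by (H1) and \eqref{dens}. Define
$$O_s:=\bigcup_{x\in X_s\setminus G}B_{\rho(x)/\theta^2}(\pi(x)),\qquad r(y):=\sup_{x\in X_s}\Big(\frac{\rho(x)}\theta-\theta|y-\pi(x)|\Big)^+.$$
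The function $r$ is $\theta$-Lipschitz, $\sup r=o(s)$, and
\begin{equation}\label{r}
\rho\le\theta\,r\circ\pi\ \text{ on }X_s,\qquad B_{r(y)}(y)\subset O_s\ \text{ if }r(y)>0.
\end{equation}
For the inclusion, note that $|y'-y|<\rho(x)/\theta-\theta|y-\pi(x)|$ implies $|y'-\pi(x)|<\rho(x)/\theta^2$.

Among the balls defining $O_s$, choose disjoint ones, centred at points $\pi(x_i)$, whose fivefold enlargements cover $O_s$. The map $\pi$ sends $B(x_i,\rho(x_i))$ into the $i$-th of them. So the balls $B(x_i,\rho(x_i))$ are disjoint too, and
$$|O_s|\le C\theta^{-2N}\sum_i\rho(x_i)^N\le\frac{C}{c\,\theta^{2N}}\HH^N(B(x_0,4s)\setminus G)=o(s^N).$$
Let $w=w_s$ be given by Lemma \ref{MA} for $O_s$, so that $\sup|w-\id|=o(s)$. Since $Dw$ is symmetric and $Dw\le I$, we have $|I-Dw|\le\operatorname{div}(\id-w)$. The divergence theorem now gives \eqref{ws}.

\smallskip\noindent{\bf Step 2.} \emph{Linear extensions.}
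Let $\mathcal C$ be the space of continuous functions on $S^{N-1}$, with the supremum norm. Define $J:\R^N\to\mathcal C$ and $\iota:X\to\mathcal C$ by
$$(Jy)(e)=e\cdot y,\qquad\iota(x)(e)=\min_{x'\in G}\big(e\cdot\pi(x')+d(x,x')\big).$$
Then $\iota$ is short and $\iota=J\pi$ on $G$. So $h:=\iota-J\pi$ satisfies $\|h\|\le C\rho$.

For a linear hyperplane $H$ define $T_H:\mathcal C\to\R^N$ by
$$T_H\phi=(N-1)\avg_{e\in S^{N-1}\cap H}\phi(e)\,e.$$
Then $\|T_H\|\le\lambda$, and $T_HJ$ is the orthogonal projection onto $H$. If $A$ is a singular matrix with $|A|\le1$ and $H^\perp\subset\ker A$, then $(AT_H)J=A$ and $\|AT_H\|\le\lambda$. Using a finite $\theta$-net in the compact set of such matrices, we find a measurable field of operators $T(y):\mathcal C\to\R^N$ on $O_s$, with finitely many values, such that
\begin{equation}\label{T}
\|T(y)\|\le\lambda,\qquad|T(y)J-Dw(y)|\le\theta\qquad\text{for a.e. }y\in O_s.
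\end{equation}

\smallskip\noindent{\bf Step 3.} \emph{The map $u_s$.}
If $r(y)>0$, let $\tilde w(y)$ and $\tilde T(y)$ be the mean values of $w$ and $T$ on $B_{r(y)}(y)$. If $r(y)=0$, let $\tilde w(y)=w(y)$ and $\tilde T(y)=0$. Set
$$u(x):=\tilde w(\pi(x))+\tilde T(\pi(x))h(x),\qquad x\in X_s.$$
By \eqref{r} we have $\|h\|\le C\theta\,r\circ\pi$. It follows that $u$ is continuous and $\sup|u-\pi|=o(s)$. The relatively closed set $Z=\{x\in X_s:r(\pi(x))=0\}$ is contained in $G$ and contains $X_s\setminus\pi^{-1}(O_s)$. On $Z$ we have $u=w\circ\pi$, so $u|_Z$ is short.

Let $x\in X_s\setminus Z$, let $x'\to x$, and write $y=\pi(x)$, $y'=\pi(x')$. Then
\begin{align*}
u(x')-u(x)={}&\tilde T(y)\big(\iota(x')-\iota(x)\big)+\big[\tilde w(y')-\tilde w(y)-\tilde T(y)J(y'-y)\big]\\
&+\big(\tilde T(y')-\tilde T(y)\big)h(x').
\end{align*}
The first term has norm at most $\lambda d(x,x')$. In the second, replacing the radius $r(y')$ by $r(y)$ changes $\tilde w(y')$ by at most $\theta|y'-y|$. For a fixed radius, the differential of the mean of $w$ is the mean of $Dw$. So by \eqref{T} the second term has norm at most $(2\theta+o(1))|y'-y|$. For the third, use
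$$\|\tilde T(y')-\tilde T(y)\|\le C\frac{|y'-y|}{r(y)},\qquad\|h(x')\|\le C\theta\,r(y').$$
Altogether,
\begin{equation}\label{pt}
\limsup_{x'\to x}\frac{|u(x')-u(x)|}{d(x,x')}\le\lambda+C\theta\qquad\forall x\in X_s\setminus Z.
\end{equation}

Two points of $B(x_0,s)$ are joined by a geodesic in $X_s$. If it meets $Z$, split it at its first and last points in $Z$. Between these two points use that $u|_Z$ is short, and on the remaining arcs use \eqref{pt}. We obtain $\Lip u\le\lambda+C\theta$ on $B(x_0,s)$, and it suffices to choose $\theta$ with $C\theta\le\eps$.
\end{proof}

By the density theorems for Hausdorff measure \cite[2.10.19]{Fe}, condition \eqref{dens} holds at $\HH^N$-a.e.\ $x_0\in G$, and the upper $N$-density of $X$ is at most $1$ almost everywhere. Since $\lambda_1=1$, we can now factor maps through the plane on an open set of full measure.

\begin{prop}\label{factor}
Let $X$ satisfy {\rm(H1)} and {\rm(H2)} with $N=2$. Let $f$ be a short map from $X$ into a finite-dimensional normed space $V$, and let $\eps>0$. There are a $(1+\eps)$-Lipschitz map $\tilde f:X\to V$ with $\|\tilde f-f\|\le\eps$, and countably many disjoint open sets $U_j$ covering $\HH^2$-almost all of $X$, such that
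\begin{equation}\label{fac}
\tilde f=A_j\circ u_j\quad\text{on }U_j,
\end{equation}
where $u_j:U_j\to\R^2$ is short and $A_j:\R^2\to V$ is affine and $(1+\eps)$-Lipschitz.
\end{prop}

\begin{proof}
We describe one stage of an iteration. Let $f$ be $L$-Lipschitz, let $L'>L$, and let $D\subset X$ be open. Choose $\theta$ with $L(1+\theta)/(1-\theta)<L'$, and let $(G,\pi)$ be a $\theta$-chart.

Apply Rademacher's theorem to $f\circ(\pi|_G)^{-1}$ at density points of $\pi(G)$. For a.e.\ $x_0\in G$ we get an $L/(1-\theta)$-Lipschitz affine map $A$ with $\|f-A\circ\pi\|=o(s)$ on $G\cap B(x_0,2s)$. By Proposition \ref{chart} the same estimate holds on all of $B(x_0,s)$. Hence $\|f-A\circ u_s\|=o(s)$ there, with $\Lip u_s\le1+\theta$.

Let $\chi:X\to[0,1]$ be $4/s$-Lipschitz, equal to $1$ on $B(x_0,s/2)$ and to $0$ outside $B(x_0,3s/4)$. For small $s$, the map
\begin{equation}\label{mod}
\chi\,A\circ u_s+(1-\chi)f
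\end{equation}
is $L'$-Lipschitz on $B(x_0,s)$ and is as close to $f$ as we wish. On $B(x_0,s/2)$ it is the composition of the short map $u_s/(1+\theta)$ with an $L'$-Lipschitz affine map.

By (H2), for a.e.\ $x_0\in D$ we can choose such a radius $s$ so that, in addition, $B(x_0,s)\subset D$, the sphere of radius $s/2$ is $\HH^2$-null, and $\HH^2(B(x_0,5s))\le100s^2$. The $5r$-covering lemma gives disjoint balls $B(x_i,s_i)$ of this kind with
$$\HH^2(D)\le100\sum_is_i^2\le\frac{400}c\sum_i\HH^2(B(x_i,s_i/2)).$$
Keep finitely many of them, so that the inner balls $B(x_i,s_i/2)$ have total measure at least $c\,\HH^2(D)/800$, and replace $f$ by \eqref{mod} on each. The new map is locally $L'$-Lipschitz, hence $L'$-Lipschitz because $X$ is a length space.

Start with $D=X$, and at each later stage let $D$ be the complement of the closures of the inner balls already chosen. Use Lipschitz constants increasing to $1+\eps$ and errors with sum at most $\eps$. The measure of $D$ decays geometrically. The limit map and the family of all inner balls have the required properties.
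\end{proof}

\subsection{Collapsible sets}
Curves may run inside the null set left over by Proposition \ref{factor}. To control them we push the image of that set onto a finite graph. In this subsection $V$ is a finite-dimensional normed space.

\begin{defn}
A compact set $Y\subset V$ is \emph{collapsible} if for every $\eps>0$ there is a PL map $W:V\to V$, with $\Lip W\le1+\eps$ and $\sup\|W-\id\|\le\eps$, which sends a neighbourhood of $Y$ into a finite union of segments.
\end{defn}

\begin{lemma}\label{crit}
\begin{itemize}
\item[(1)] A finite union of collapsible sets is collapsible.
\item[(2)] Let $Y\subset V$ be compact. Suppose that for every $\eps>0$ there is a $(1+\eps)$-Lipschitz map $\psi:V\to V$, with $\|\psi-\id\|\le\eps$ on $Y$, which sends a neighbourhood of $Y$ into $\Sigma\cup\Gamma_0$, where $\Sigma$ is a finite union of segments, $\Gamma_0$ is compact and $\HH^1(\Gamma_0)<\eps$. Then $Y$ is collapsible.
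\end{itemize}
\end{lemma}

\begin{proof}
(1) Let $W_1$ send the $2\delta$-neighbourhood of $Y_1$ into a finite union of segments. Choose $W_2$ for $Y_2$ with $\|W_2-\id\|\le\delta$. A PL map sends a segment onto a finite union of segments, so $W_1\circ W_2$ works for $Y_1\cup Y_2$.

(2) Apply Lemma \ref{glue} to $\psi$ and $\id$, with $K=Y$, $\eta=\eps$ and $s=\sqrt\eps$. After renaming $\eps$, we may assume $\|\psi-\id\|\le\eps$ on all of $V$. Add to $\Gamma_0$ the finitely many points near which $\Sigma$ is not contained in a line. Cover $\Gamma_0$ by finitely many open balls $B(c_i,r_i)$ with $\sum r_i<2\eps$.

The map $z\mapsto c+(1-r/\|z-c\|)^+(z-c)$ moves points by at most $r$ and is constant on $B(c,r)$. It is short, because almost everywhere outside this ball its differential is a convex combination of the identity and a projection of norm one. Apply such maps in succession, the $i$-th with radius $r_i$ and centred at the current image of $c_i$. The result is a short map $\Xi$, with $\|\Xi-\id\|\le2\eps$, which is constant on each $B(c_i,r_i)$.

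Let $\psi'$ and $\Xi'$ be obtained by mollifying $\psi$ and $\Xi$, and then interpolating on a sufficiently fine periodic triangulation. These PL maps are uniformly close to $\psi$ and $\Xi$, and are $(1+2\eps)$-Lipschitz. Their value at a point lies in the convex hull of the values of the original map on a small ball about that point.

Every point of $Y$ has a neighbourhood which $\psi$ sends either into a line, or into a closed ball contained in some $B(c_i,r_i)$. By compactness, if the regularization is fine enough, then $\psi'$ has the same property, with finitely many lines and closed balls, and $\Xi'$ is constant on those closed balls. Thus $\Xi'\circ\psi'$ sends a neighbourhood of $Y$ into a finite union of segments.
\end{proof}

The Euclidean case of the next lemma is a variant of \cite[Corollary 1.15]{Ga}. For the maximum norm we use the Erd\H os--Szekeres argument of \cite{Ma}; see also \cite{ACP}.

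\begin{lemma}\label{planes}
In $\ell_2^2$ and in $\ell_\infty^2$, every compact Lebesgue null set $Y$ is collapsible.
\end{lemma}

\begin{proof}
\emph{The Euclidean norm.} Let $\eps\in(0,1)$. Take an open set $O\supset Y$ so small that the map $w=D\phi$ of Lemma \ref{MA} satisfies $|w-\id|\le\eps/2$. Let $Q\subset O$ be a finite union of closed squares with $Y$ in its interior. By the area formula, $|w(Q)|=0$.

We claim that $w(Q)\subset w(\partial Q)$. Suppose $x\in Q$ and $p=w(x)\notin w(\partial Q)$. The convex function $y\mapsto\phi(y)-p\cdot y$ is minimal at $x$ and at no point of $\partial Q$. For all $p'$ near $p$, the function $\phi(y)-p'\cdot y$ therefore attains its minimum over $Q$ at an interior point. So $w(Q)$ contains a ball, which is impossible. Hence $w(Q)$ lies in a rectifiable curve $\Gamma$.

At $\HH^1$-a.e.\ $z\in\Gamma$, the set $\Gamma\cap B_s(z)$ has length $2s+o(s)$ and lies within $o(s)$ of a line \cite[Chapter 3]{Fa}. Fix a small $\theta>0$. Apply Lemma \ref{glue} to the orthogonal projection onto that line and the identity, with $K=\Gamma\cap B_{(1-\theta)s}(z)$ and outer radius $\theta s/2$. For small $s$ we get a $(1+\eps)$-Lipschitz map which moves points by at most $\eps/2$, is the identity outside a compact subset of $B_s(z)$, and sends $K$ into a segment.

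By Vitali's theorem there are finitely many disjoint balls $B_{s_i}(z_i)$ of this kind such that the compact set $\Gamma\setminus\bigcup_iB_{(1-\theta)s_i}(z_i)$ has length at most $3\theta\HH^1(\Gamma)$. This is less than $\eps/2$ for small $\theta$. Perform all these modifications simultaneously and compose with $w$. The resulting map satisfies the hypothesis of Lemma \ref{crit}(2).

\smallskip
\emph{The maximum norm.} Cover $Y$ by $n=o(\delta^{-2})$ open balls of radius $\delta$. Apply the Erd\H os--Szekeres theorem in the coordinates $z_1\pm z_2$. Up to exchanging the axes, at least $\sqrt n$ of the centres lie on the graph $z_2=\gamma(z_1)$ of a short PL function. The map
$$z\mapsto\big(z_1,\ \operatorname{median}\{z_2-2\delta,\ \gamma(z_1),\ z_2+2\delta\}\big)$$
is PL and short, moves points by at most $2\delta$, and sends the corresponding balls into the graph. It sends each remaining ball into a ball of radius $\delta$, and we repeat the construction with these. Since $\sqrt{n-\sqrt n}\le\sqrt n-\frac12$, no ball is left after at most $2\sqrt n$ steps. The composition is PL and short, and it sends all the balls into a finite union of segments. It moves points by at most $4\delta\sqrt n$, which tends to $0$ with $\delta$.
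\end{proof}

\begin{prop}\label{collapse}
Let $V=\R^m\times\R^k$ with the norm $\|(a,b)\|=\max\{|a|,\|b\|_\infty\}$. Every compact set $Y\subset V$ with $\HH^2(Y)=0$ is collapsible.
\end{prop}

\begin{proof}
The assertion is trivial in $\R$. Our space is obtained from $\R$ by repeating the operations $V\mapsto V\oplus_p\R$ with $p\in\{2,\infty\}$, so it suffices to show that they preserve it.

Let $Y\subset V\oplus_p\R$ be compact and $\HH^2$-null. Let $W_0$ be a collapsing map for the projection of $Y$ on $V$. The $\HH^2$-null set $Y'=(W_0\times\id)(Y)$ lies in finitely many planes $H=\ell\times\R$, where $\ell\subset V$ is a line. Each $H$ is isometric to $\ell_p^2$, and by the Hahn--Banach theorem there is a short retraction onto $H$. Compose this retraction with the maps given by Lemma \ref{planes} in $H$. By Lemma \ref{crit}(2), $Y'\cap H$ is collapsible in $V\oplus_p\R$. By Lemma \ref{crit}(1), so is $Y'$. If $W_1$ is a collapsing map for $Y'$, then $W_1\circ(W_0\times\id)$ is one for $Y$.
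\end{proof}

\section{The proofs}\label{proofs}

We first combine the two tools into an approximation by polyhedra.

\begin{prop}\label{poly}
Let $X$ satisfy {\rm(H1)} and {\rm(H2)} with $N=2$, let $u:X\to\R^m$ be short, and let $\eps>0$. There are a Euclidean polyhedron $P$ of dimension at most $2$ and short maps $\Phi:X\to P$, $\Psi:P\to\R^m$ such that
$$|\Psi\circ\Phi-u|\le\eps,\qquad d_P(\Phi(x),\Phi(x'))\ge d(x,x')-\eps\quad\forall x,x'\in X.$$
\end{prop}

\begin{proof}
It suffices to obtain Lipschitz constants $1+O(\eps)$ and errors $O(\eps)$. Indeed $X$ is bounded, so we may then multiply $d_P$ and $\Psi$ by factors $1-O(\eps)$.

\smallskip\noindent{\bf Step 1.} \emph{The polyhedron.}
Let $p_1,\dots,p_k$ be an $\eps$-net of $X$ and let $V$ be as in Proposition \ref{collapse}. The map
$$f=(u,d(p_1,\cdot),\dots,d(p_k,\cdot)):X\to V$$
is short, and $\|f(x)-f(x')\|\ge d(x,x')-2\eps$. Take $\tilde f,U_j,u_j,A_j$ from Proposition \ref{factor}. The sets $Z=X\setminus\bigcup_jU_j$ and $Y=\tilde f(Z)$ are compact and $\HH^2$-null. By Proposition \ref{collapse} there is a $(1+\eps)$-Lipschitz PL map $W$, with $\|W-\id\|\le\eps$, which sends an open set $O\supset Y$ into a finite union of segments $\Sigma$.

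Choose a PL function $\chi:V\to[0,1]$ which equals $1$ outside $O$, and whose support is disjoint from a compact neighbourhood $O'$ of $Y$. The compact set $\tilde f^{-1}(\supp\chi)$ misses $Z$, so it is covered by $U_1,\dots,U_n$ for some $n$. For $j\le n$, choose a closed square $D_j\supset u_j(U_j)$ and a PL map $\eta_j:D_j\to\R^2$ which is the identity on $D_j\cap A_j^{-1}(\supp\chi)$ and vanishes on $D_j\cap A_j^{-1}(O')$. Let $\eta=\eta_j\circ u_j$ on $U_j$ for $j\le n$, and $\eta=0$ elsewhere. Define
$$\Phi=(W\circ\tilde f,\ \chi\circ\tilde f,\ \eta),\qquad\Phi_j=(W\circ A_j,\ \chi\circ A_j,\ \eta_j).$$
These maps take values in $V\times\R\times\R^2$, whose coordinates we call $(z,t,y)$.

On $U_j$ with $j\le n$ we have $\Phi=\Phi_j\circ u_j$. Near every other point of $X$ we have $\Phi=(W\circ\tilde f,0,0)$, with values in $\Sigma'=\Sigma\times\{0\}\times\{0\}$. Hence $\Phi$ is Lipschitz, and its image lies in a connected component $P$ of $\Sigma'\cup\bigcup_{j\le n}\Phi_j(D_j)$. Triangulate $P$ so that each simplex lies either in $\Sigma'$, or in $\Phi_j(\Delta)$ for a triangle $\Delta\subset D_j$ on which $\Phi_j$ is affine.

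\smallskip\noindent{\bf Step 2.} \emph{The metric.}
On the vectors tangent to the simplices of $P$ consider
$$h=(1-t)\|dz\|^2+t|dy|^2.$$
We check that $h$ is a quadratic form on each simplex. This is clear on edges, and on triangles where $t\equiv1$. For any other triangle, $A_j$ sends an open part of the corresponding $\Delta$ into $O$. Then $W\circ A_j$ has rank at most one on $\Delta$, so $\|dz\|^2$ is the square of a linear form.

Let $L=(1+\eps)^2$. If $t\not\equiv0$ on a simplex, then $\eta_j$ is the identity on an open part of $\Delta$, hence on $\Delta$. In that case $z=W(A_j(y))$ and $\|dz\|\le L|dy|$. Consequently
\begin{equation}\label{low}
\|dz\|^2\le L^2h\quad\text{on every simplex.}
\end{equation}
Now let $\gamma$ be a unit speed curve in $X$. Along $\Phi\circ\gamma$ we have $\|\dot z\|\le L$ a.e. On the open set where $t>0$, we have $\eta=u_j$ locally, so $|\dot y|\le1$ a.e.\ there. Therefore
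\begin{equation}\label{up}
h\big((\Phi\circ\gamma)'\big)\le L^2\quad\text{a.e.}
\end{equation}

Add to $h$ a small multiple of a Euclidean metric of the ambient space. It is now positive definite, continuous on each simplex, and compatible along common edges. Subdivide $P$ repeatedly at the midpoints of the edges, and give each small edge its $h$-length. The small triangles are homothetic to the original ones, and $h$ is nearly constant on each of them. So these edge lengths define flat metrics which converge uniformly to $h$.

For a fine subdivision we obtain a Euclidean polyhedron $(P,d_P)$. By \eqref{up} and \eqref{low}, the maps $\Phi:X\to P$ and $z:P\to V$ are $(1+O(\eps))$-Lipschitz. Moreover $\|z\circ\Phi-f\|\le2\eps$. This gives the lower bound on $d_P$, and we take for $\Psi$ the first $m$ components of $z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{metric}]
Fix $p,q\in X$ and $k\ge1$. By Section \ref{pullsec}, the set of short maps $v$ with $\pull_v(p,q)>d(p,q)-1/k$ is open. We show that it is dense.

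Given a short map $u$, take $P,\Phi,\Psi$ from Proposition \ref{poly} with a small $\eps<1/k$. By Theorem \ref{KA} there is an intrinsic isometry $\psi:P\to\R^m$ close to $\Psi$. Then $v=\psi\circ\Phi$ is short and close to $u$. Since $\Phi$ is short,
$$\pull_v(p,q)\ge\pull_\psi(\Phi(p),\Phi(q))=d_P(\Phi(p),\Phi(q))\ge d(p,q)-\eps.$$
Let $k$ vary, and let $p,q$ range over a countable dense set. We find that a generic short map $v$ satisfies $\pull_v=d$ on that set. Since $\pull_v$ is a pseudo-distance bounded by $d$, the equality holds everywhere.

Let $m\ge5$. The set of short maps which separate all pairs of points at distance at least $1/k$ is open, by compactness. It is dense by the same argument, with $\psi$ an injective short map given by Theorem \ref{KA}. So a generic short map is injective.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assume (i). The space $(\overline\Om,d_g)$ satisfies (H1) by Lemma \ref{basic} and the regularity of $\partial\Om$. It satisfies (H2) by Lemma \ref{deriv}(2). By Theorem \ref{metric}, a generic short map $u$ preserves lengths, and is injective if $m\ge5$. By Lemma \ref{deriv}(1), $|Du(x)z|=\varphi_{d_g}(x,z)=|z|_{g(x)}$ for a.e.\ $x$ and all $z$. This proves (iii) and the last assertion.

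Baire's theorem gives (iii)$\Rightarrow$(ii). If $u$ is as in (ii), then it is short by Lemma \ref{basic}. Hence, almost everywhere,
$$|z|_{g(x)}=|Du(x)z|\le\varphi_{d_g}(x,z)\le|z|_{g(x)},$$
which is (i).
\end{proof}

\begin{proof}[Proof of Corollary \ref{surf}]
Condition (H1) holds by compactness. If (i) holds, Lemma \ref{deriv}(2) gives (H2), and Theorem \ref{metric} gives (iii). Clearly (iii) implies (ii). A length-preserving map of a length space is short, so (ii) implies (i) by Lemma \ref{deriv}(1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{relax}]
Let $\bar F(u)$ be the right-hand side of \eqref{formula}. By Lemma \ref{basic}, $R_{d_g}(u)=\supess_\Om|Du\,g^{-1/2}|$. The two expressions show that $R_{d_g}$ is lower semicontinuous for all three topologies. So is $\bar F$, which is a continuous nondecreasing function of $R_{d_g}$. By the continuity of $\omega$, we have $F(u)\ge\omega(R_{d_g}(u))\ge\bar F(u)$. Thus $\Gamma_\tau(F)\ge\bar F$.

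Let $g$ be consistent and let $t\ge R_{d_g}(u)$. If $t=0$, then $u$ is constant and $F(u)=\omega(0)$. If $t>0$, apply Theorem \ref{main} to the short map $u/t$. We find $u_n\to u$ uniformly with $Du_n^TDu_n=t^2g$. This sequence also converges weakly$^*$, and $F(u_n)=\omega(t)$. Hence $\Gamma_\tau(F)(u)\le\omega(t)$, which proves \eqref{formula}.

The functional $F_g$ corresponds to $\omega(t)=|t-1|$, for which $\bar F=(R_{d_g}-1)^+$. Conversely, if $\Gamma_\tau(F_g)=(R_{d_g}-1)^+$, then $\inf F_g=0$. If $F_g(u)\le\eps<1$, the map $u/(1+\eps)$ is short, and so $\varphi_{d_g}(x,z)\ge\frac{1-\eps}{1+\eps}|z|_{g(x)}$ a.e. Letting $\eps\to0$, we see that $g$ is consistent.
\end{proof}

\section{Further results in higher dimension}\label{further}

Proposition \ref{chart} holds in every dimension, and it yields the positive half of Theorem \ref{high}.

\begin{proof}[Proof of Theorem \ref{high}{\rm(1)}]
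Fix $\theta>0$ with $(1-\theta)^2>\sigma(\lambda_{N-1}+2\theta)$ and $\theta<\min\{1,\eps/(3|\Om|)\}$. Let $(G,\pi)$ be a $\theta$-chart of $X=(\overline\Om,d_g)$ given by Lemma \ref{deriv}(2), and let $x_0\in G$ satisfy \eqref{dens}. For small $s$, the Euclidean ball $B'=B_{s/\beta}(x_0)$ lies in $B(x_0,s)$.

Let $u_s$ be given by Proposition \ref{chart}, with $\Lip u_s\le\lambda_{N-1}+\theta$. Almost everywhere on $(G\cap B')\setminus\pi^{-1}(O_s)$ we have $Du_s(x)=Dw_s(Ax)A$. By \eqref{dens} and \eqref{ws},
$$Du_s^TDu_s\ge(1-\theta)^4g\quad\text{on $B'$, outside a set of measure }o(s^N).$$

Let $\zeta_\delta(y)=(\dist(y_1,\delta\Z),\dots,\dist(y_N,\delta\Z))$. Composition with this short map only changes the signs of the rows of $Du_s$, almost everywhere, so it preserves $Du_s^TDu_s$. Let $\chi\in C_c^\infty(B';[0,1])$ be equal to $1$ outside a set of measure $\theta|B'|$. For small $s$, and then small $\delta$, the map $v=\chi\,\zeta_\delta\circ u_s$ has compact support in $B'$ and satisfies $Dv^TDv\le(\lambda_{N-1}+2\theta)^2g$ a.e. It also satisfies $Dv^TDv\ge(1-\theta)^4g$ on $B'$ outside a set of measure $2\theta|B'|$.

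By Vitali's theorem, finitely many disjoint balls $B'$ of this kind cover $\Om$ up to measure $\theta|\Om|$. Add the corresponding maps and divide by $\lambda_{N-1}+2\theta$.
\end{proof}

\section{Examples and counterexamples}\label{examples}

\subsection{The hypotheses of the planar results}

\begin{ex}
The following well-known construction gives a metric which is not consistent. Let $\Om=(0,1)^2$. Let $U\subset\Om$ be an open set with $|U|<1$ which contains all segments in $\Om$ with rational endpoints. Set $g=I$ on $U$ and $g=4I$ elsewhere. The competitors in \eqref{dg} are $1$-Lipschitz along these segments, so $d_g$ is the Euclidean distance. Hence \eqref{iso} has no solution.
\end{ex}

\begin{ex}
The lower bound on the measure of balls cannot be dropped from Theorem \ref{metric}. For each $n$, subdivide a unit equilateral triangle into equilateral triangles of side $2^{-n}$. Join the three vertices of each of them to a new point by intervals of length $2^{-n-1}$. This gives a compact length space of finite area which satisfies (H2) and contains the original triangle isometrically. A short map sends the vertices of each small triangle into a ball of radius $2^{-n-1}$, which is less than their circumradius $2^{-n}/\sqrt3$. So its differential is nowhere an isometry, and by Lemma \ref{deriv}(1) it does not preserve lengths.
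\end{ex}

\subsection{A consistent metric with no isometric map}
In dimension at least $3$, a thin slab has room for a network of wires which imitates a normed space of much higher dimension. Scalar functions extend to this network by the Hahn--Banach theorem, whereas vector-valued maps need not. The network is in the spirit of the Riemannian approximation of Finsler metrics \cite{BBF}. The final averaging is a discrete form of Lindenstrauss's linearization of Lipschitz retractions \cite{Li}.

\begin{proof}[Proof of Theorem \ref{high}{\rm(2)}]
Let $k=N-1$ and choose $\eps\in(0,1)$ with $(1+\eps)^3/\sigma<\lambda_k$. By Section \ref{projsec}, there is a norm on some $V=\R^k\times\R^l$ which is the Euclidean norm on $\R^k\times\{0\}$, and for which every linear projection onto this subspace has norm greater than $(1+\eps)^3/\sigma$.

Let $\mathcal Q=\{-R,\dots,R\}^{k+l}$. Take $R$ so large that the convex hull of the vectors $q/\|q\|$, $q\in\mathcal Q\setminus\{0\}$, contains the ball of radius $1/(1+\eps)$. An integer $M\ge R$, depending only on $V$, $R$ and $\eps$, will be fixed in Step 3.

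\smallskip\noindent{\bf Step 1.} \emph{A periodic metric on a slab.}
Let $\mathcal G$ be the graph with vertex set $\Z^k\times\{-M,\dots,2M\}^l$ in which $p$ and $p+q$ are joined whenever $q\in\mathcal Q\setminus\{0\}$. The group $\Z^k$ acts freely on $\mathcal G$, with finite quotient. It also acts by translations on the slab $S=\R^k\times(0,1)$, whose points we write as $(y,t)$. Since $\dim S\ge3$, general position in $S/\Z^k$ gives an equivariant embedding $j:\mathcal G\to S$ whose edges are smooth arcs.

We define a smooth equivariant map $\iota$ into $V$ near $j(\mathcal G)$. On a thin tube around the middle part of the edge from $p$ to $p+q$, let $\iota=p+\phi q$. Here $\phi$ is a smooth function of the coordinate along the edge, which increases from $0$ to $1$ and is constant near both ends of the tube. Near the rest of the graph, let $\iota$ be locally constant, with $\iota(j(p))=p$. Then $D\iota$ has rank at most one.

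Using a periodic cut-off, and shrinking the neighbourhood of the graph, extend $\iota$ smoothly to $S$ so that $\iota(y,t)-(y,0)$ is periodic and vanishes for $t$ near $0$ and $1$. Let $\chi:S\to[0,1]$ be smooth and periodic, equal to $1$ on $j(\mathcal G)$ and supported in that neighbourhood. For large $C$ and small $\delta>0$ set
$$|z|_{g_0}^2:=\chi\|D\iota\,z\|^2+\big(C(1-\chi)+\delta\big)|z|^2.$$
This is a smooth, periodic, bounded and uniformly elliptic Riemannian metric on $S$. It satisfies $\|D\iota\,z\|\le|z|_{g_0}$, and the edge from $p$ to $p+q$ has $g_0$-length at most $(1+\eps)\|q\|$.

\smallskip\noindent{\bf Step 2.} \emph{A consistent metric on the cube.}
Let $K\subset[0,1]$ be a Cantor set of positive measure containing $0$ and $1$, and let $E=\Om\cap(\R^k\times K)$. Set $g=I$ on $E$. For each gap $(a,a+s)$ of $K$, set
$$g(y,t)=g_0\Big(\frac ys,\frac{t-a}s\Big),\qquad a<t<a+s.$$

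If $x\notin E$, then $g$ is continuous near $x$. For $\theta\in(0,1)$ and small $r$, the function $(1-\theta)(r-|\cdot-x|_{g(x)})^+$ is a competitor in \eqref{dg}. So $\varphi_{d_g}(x,\cdot)\ge|\cdot|_{g(x)}$.

To treat $E$, define $\hat\iota(y,t)=(y,0)$ on $E$, and $\hat\iota(y,t)=s\,\iota(y/s,(t-a)/s)$ over the gap $(a,a+s)$. Set $\mu(y,t)=|K\cap[0,t]|$. The map $(\hat\iota,\mu):\Om\to V\oplus_2\R$ is Lipschitz, and its differential has norm at most $1$ with respect to $g$ almost everywhere. Its compositions with functionals of norm one are competitors in \eqref{dg}, so it is short for $d_g$. At almost every point of $E$ its differential is a linear isometry. Hence $\varphi_{d_g}(x,z)\ge|z|$ there. By Lemma \ref{basic}, $g$ is consistent.

\smallskip\noindent{\bf Step 3.} \emph{The obstruction.}
Let $Du^TDu\le g$ a.e., and let $u$ be differentiable at $x=(y_0,t_0)\in E$. Let $A$ be the restriction of $Du(x)$ to $\R^k\times\{0\}$. We claim that $A$ has a linear extension $L:V\to\R^m$ with $\|L\|\le(1+\eps)^3$.

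Take gaps $(a_i,a_i+s_i)$ shrinking to $t_0$. Choose integers $n_i\ge M$ such that
$$r_i:=n_is_i\to0,\qquad|a_i-t_0|+s_i=o(r_i).$$
Let $y_i\in s_i\Z^k$ be nearest to $y_0$, and set $x_i(p)=(y_i,a_i)+s_ij(p)$. Let $\Lambda_i=\{1,\dots,n_i\}^k\times\{1,\dots,M\}^l$, and define
$$T_i(q):=\avg_{p\in\Lambda_i}\frac{u(x_i(p+q))-u(x_i(p))}{s_i},\qquad q\in\mathcal Q.$$
The points and edges involved lie within $O(r_i)$ of $x$, hence in $\Om$ for large $i$. Since $g$ is smooth over each gap, $u$ does not increase the $g$-length of an edge. So each term of the average has norm at most $(1+\eps)\|q\|$.

Let $b$ be a coordinate vector, with $q,q+b\in\mathcal Q$. Then $T_i(q+b)-T_i(q)$ is the average of the increments in the direction $b$ over $\Lambda_i+q$. It differs from their average $T_i(b)$ over $\Lambda_i$ by at most $C/M$, where $C$ depends only on $V$ and $R$. Let $L_i$ be the linear map which agrees with $T_i$ on the coordinate vectors. Following a lattice path in $\mathcal Q$, we get $|L_iq-T_i(q)|\le C'/M$ for all $q\in\mathcal Q$, with $C'=C'(V,R)$.

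Fix $M$ so large that $C'/M\le\eps\|q\|$ for all $q\in\mathcal Q\setminus\{0\}$. Then $|L_iq|\le(1+\eps)^2\|q\|$ on $\mathcal Q$, and the choice of $R$ gives $\|L_i\|\le(1+\eps)^3$.

If $b$ is one of the first $k$ coordinate vectors, the sum defining $T_i(b)$ telescopes. It becomes an average of quotients $(u(x'+r_ib)-u(x'))/r_i$ with $|x'-x|=O(r_i)$. By differentiability at $x$, $L_ib\to Ab$. So any limit point $L$ of $(L_i)$ proves the claim.

If $Du(x)^TDu(x)\ge\sigma^2I$, then $A$ has a linear left inverse of norm at most $1/\sigma$. Its composition with $L$ is a projection of $V$ onto $\R^k\times\{0\}$ of norm at most $(1+\eps)^3/\sigma$. This contradicts the choice of $V$.
\end{proof}

\end{document}
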